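\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{times}
\usepackage{bm}

\newcommand{\Es}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ST}{S_{\textrm{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Exact likelihood inference in gamma regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tests on the coefficients of a gamma regression model with logarithmic link when the remaining coefficients and the precision parameter are unknown. Bartlett and Bartlett-type corrections reduce the size distortion of the classical tests in this model. We show that the distortion can be removed altogether, at no first-order cost in power. Under the usual conditions on the model matrix and for all sufficiently large sample sizes, there is a test whose null rejection probability equals the nominal level at every value of the nuisance parameters, and which is asymptotically equivalent to the likelihood ratio, Wald, score and gradient tests. Outside an event of exponentially small probability, it compares the gradient statistic with a critical value that depends on the deviance. This critical value is unique and is determined by a Volterra integral equation. Exact tests of the same form exist in small samples too: for almost every model matrix, it is enough that the sample size exceed twice the number of nuisance coefficients.
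\end{abstract}

\section{Introduction}\label{introduction}

Hypotheses on the coefficients of a generalized linear model (GLM) are usually tested with the likelihood ratio (LR), Wald or score statistic, or with the gradient statistic of \citet{Terrell2002}. Each is referred to a chi-squared distribution. The true size of the resulting test differs from the nominal level, by an amount that depends on the nuisance parameters and can be large in small samples.

Much work has gone into reducing this difference from order $n^{-1}$ to order $n^{-2}$, where $n$ is the sample size. For GLMs this was done by \citet{Cordeiro83,Cordeiro87} for the LR statistic, by \citet{CordeiroFerrariPaula1993} and \citet{CribariFerrari1995} for the score statistic, and by \cit{} \citet{VFL2014} for the gradient statistic. The last paper uses gamma regression with logarithmic link and unknown precision both in its simulations and in its application. In one of its experiments with $n=20$, the Wald and LR tests of nominal level 5\% have rejection rates of 27.1\% and 12.4\%, while the corrected gradient test has 4.8\%. Such corrections approximate an ideal, namely a \emph{similar} or exact test, whose null rejection probability equals the nominal level whatever the nuisance parameters are. They leave open whether the ideal exists.

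The answer is known in some special cases. If the null model is a full exponential family, one conditions on its sufficient statistic \citep{LehmannRomano2005}. This covers the canonical link, and also the mean of a single gamma sample \citep{Jensen1986}. If the precision is known, the model with logarithmic link is a location model and invariance removes the nuisance coefficients \citep{Fraser1979}. Neither argument applies when the precision is unknown and the null model contains a continuous covariate. Moreover, the existence of corrections of every order does not settle the matter. In the Behrens--Fisher problem, \citet{Welch1947} expanded the critical value in a series, yet no similar test of his form with a regular boundary exists \citep{Linnik1968}.

Other methods control the size at a price. Maximizing a p-value over the nuisance parameters \citep{BergerBoos1994,Dufour2006} guarantees the level but is in general conservative. The cyclic permutation test of \citet{LeiBickel2021} is exact when applied to the log responses, but it is built from linear functions of them. Even least squares on the log responses has only 61\% efficiency when the precision equals one. We know of no test in this model that has been shown to be both exact and efficient.

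This paper constructs such a test. We first show that exactness is equivalent to a Volterra equation of the second kind in the restricted deviance. The equation determines a unique deviance-dependent critical value for the gradient statistic, or for any other invariant statistic. Solving it on a bounded range is not enough, because the size is analytic in the precision and exactness therefore involves all values of the deviance. The main step is to continue the solution to infinity while keeping the rejection probability between zero and one. We do this with samples in which all but a few responses are very small, where the kernel of the equation reduces to a Dirichlet integral.

The paper unfolds as follows. Section~\ref{model} describes the model and the null distribution of the residuals. The exact tests are presented in Section~\ref{exact}, and their power is studied in Section~\ref{power}. Section~\ref{discussion} contains a brief discussion. Proofs are collected in the Appendix.

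\section{The model, estimation and testing}\label{model}

Let $Y_1,\ldots,Y_n$ be independent gamma variables with means $\mu_l$ and common precision $\phi>0$. Then $Y_l=\mu_l\e^{\varepsilon_l}$, where the $\varepsilon_l$ are independent with density
\[
c(\phi)\e^{-\phi\rho(\varepsilon)},\qquad \rho(\varepsilon)=\e^{\varepsilon}-1-\varepsilon,\qquad c(\phi)=\phi^\phi\e^{-\phi}/\Gamma(\phi).
\]
We assume $\log\bm{\mu}=\bm{X}_1\bm{\beta}_1+\bm{X}_2\bm{\beta}_2$, where $\bm{X}=[\bm{X}_1\ \bm{X}_2]$ has full column rank $p<n$ and $\bm{\beta}_1$ has dimension $q\ge1$. The null hypothesis is $\mathcal{H}_0:\bm{\beta}_1=\bm{\beta}_{10}$, with $\bm{\beta}_2$ and $\phi$ unknown. The matrix $\bm{X}_2$ contains an intercept, and the other columns of $\bm{X}$ are centered. Thus the rows of $\bm{X}_2$ are $(1,x_l^\top)$, with $x_l\in\R^m$, $m=p-q-1$ and $\sum_l x_l=0$. We take $m\geq1$, since conditioning solves the case $m=0$. We put $k=n-m-1\geq2$.

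Two conditions on the model matrix will be used, for a constant $\delta\in(0,1)$.
\begin{itemize}
\item[(A1)] The rows of $\bm{X}$ have norm at most $1/\delta$, and $n^{-1}\bm{X}^\top\bm{X}\succeq\delta\bm{I}$.
\item[(A2)] There are $m+1$ observations, say those in $\cB=\{1,\ldots,m+1\}$, and weights $\pi_j\geq\delta$ with sum one, such that $\sum_{j\in\cB}\pi_jx_j=0$ and $J_0=\sum_{j\in\cB}\pi_jx_jx_j^\top\succeq\delta\bm{I}$.
\end{itemize}
Condition (A1) is standard. Condition (A2) says that the centroid of the nuisance covariates lies inside a simplex whose vertices are design points. By Carath\'eodory's theorem, almost every model matrix satisfies both conditions for some $\delta$, and every model matrix does when $m=1$. We assume both conditions until Corollary~\ref{cor}, which dispenses with (A2).

Let $\cO=\{m+2,\ldots,n\}$, and let $\vartheta_{lj}$, $j\in\cB$, be the barycentric coordinates of $x_l$ in the simplex. With $\bm{z}=\log\bm{y}-\bm{X}_1\bm{\beta}_{10}$, define $a\in\R^k$ by
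\[
a_l=z_l-\sum_{j\in\cB}\vartheta_{lj}z_j,\qquad l\in\cO.
\]
This is a maximal invariant under translations of $\bm{z}$ by the column space of $\bm{X}_2$. Its null distribution depends only on $\phi$.

Tildes and hats denote restricted and unrestricted maximum likelihood estimates. The ratios $w_l=y_l/\widetilde{\mu}_l$ are functions of $a$, and the restricted likelihood equations are
\begin{equation}\label{likeq}
\sum_l w_l=n,\qquad \sum_l w_lx_l=0.
\end{equation}
The restricted deviance, divided by $2n$, is
\[
D=D(a)=\min_{\bm{\beta}_2}\frac1n\sum_l\rho\{z_l-(\bm{X}_2\bm{\beta}_2)_l\}=-\frac1n\sum_l\log w_l.
\]
It is convex and analytic in $a$, vanishes only at $a=0$, and has compact sublevel sets. The estimate $\widetilde\phi$ is a decreasing function of $D$. The gradient statistic is
\[
\ST=\widetilde{\phi}\,(\bm{w}-\bm{1}_n)^\top\bm{X}_1(\widehat{\bm{\beta}}_1-\bm{\beta}_{10}).
\]
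Like the LR, Wald and score statistics, it is a function of $a$.

To describe the distribution of $a$, put
\[
\lambda_a(v)=\log\Bigl(\frac1n\sum_l w_l\e^{x_l^\top v}\Bigr),\qquad V_a(r)={\rm vol}\{v\in\R^m:\lambda_a(v)\leq r\}.
\]
By \eqref{likeq}, $\sum_l\rho(\log w_l+u+x_l^\top v)=n\{D+\lambda_a(v)+\rho(u+\lambda_a(v))\}$. Integrating out $u$ and $v$, we find that the null density of $a$ is
\begin{equation}\label{density}
p_\phi(a)=C_n(\phi)\int_0^\infty\e^{-n\phi s}\,V_a\{s-D(a)\}\,\dd s,
\end{equation}
where $C_n(\phi)$ does not depend on $a$.

\section{Exact inference in gamma regression}\label{exact}

A test is a measurable function $\Psi$ of the data with values in $[0,1]$, giving the probability of rejection. It is \emph{exact} at level $\alpha\in(0,1)$ if
\begin{equation}\label{similar}
\Es_{\bm{\beta}_{10},\bm{\beta}_2,\phi}(\Psi)=\alpha\qquad\text{for all }\bm{\beta}_2\in\R^{p-q}\text{ and all }\phi>0.
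\end{equation}

We need some further notation. Let $\lambda_0(v)=\log\sum_{j\in\cB}\pi_j\e^{x_j^\top v}$ and $V_0(r)={\rm vol}\{\lambda_0\leq r\}$; the subscript $0$ always refers to the simplex. Put $J_a=n^{-1}\sum_l w_lx_lx_l^\top$ and $\kappa_a=(\det J_0/\det J_a)^{1/2}$. We show in Section~\ref{kernel} that there is a locally bounded function $e_a$ with
\begin{equation}\label{factor}
V_a(r)=\kappa_aV_0(r)+\int_0^r e_a(u)V_0(r-u)\,\dd u,
\end{equation}
and that convolution with $V_0$ is injective. Disintegrate the measure $\kappa_a\,\dd a$ along $D$ as $\nu_t(\dd a)M(t)\,\dd t$, where $\nu_t$ is a probability measure on $\{D=t\}$. The measure $\nu_t$ involves no unknown parameter. It is the Laplace approximation to the conditional distribution of $a$ given $D=t$.

Let $g$ be a bounded function of $a$. By \eqref{density} and the uniqueness of Laplace transforms, $\Es_\phi(g)=0$ for all $\phi$ if and only if $\int g(a)V_a\{s-D(a)\}\,\dd a=0$ for all $s$. By \eqref{factor}, this holds if and only if
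\begin{equation}\label{E}
M(s)\int g\,\dd\nu_s+\int_{D(a)<s}g(a)\,e_a\{s-D(a)\}\,\dd a=0
\end{equation}
for almost all $s>0$. Hence a test $\Psi(a)$ is exact precisely when $g=\Psi-\alpha$ solves \eqref{E}.

Now let $T=T(a)$ be any statistic, for instance $\ST$. For $u\in[0,1]$, let $\Psi^u$ be the test that, on each set $\{D=t\}$, rejects for large values of $T$ and has size $u$ under $\nu_t$, randomizing on ties if necessary. For a test of the form $\Psi^{\alpha+h(D)}$, equation \eqref{E} becomes
\begin{equation}\label{volterra}
M(s)h(s)=-\int_{D(a)<s}\bigl\{\Psi^{\alpha+h(D(a))}(a)-\alpha\bigr\}\,e_a\{s-D(a)\}\,\dd a.
\end{equation}

\begin{theorem}\label{thm1}
Fix $p$, $q$, $\alpha$, $\delta$ and $K>0$. There are constants $n_0$ and $C$ such that the following hold for every $n\geq n_0$, every model matrix satisfying {\rm (A1)} and {\rm (A2)}, and every statistic $T(a)$.
\begin{itemize}
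\item[(i)] Equation \eqref{volterra} has a unique solution $h$ on $(0,K]$, and $|h|\leq Cn^{-1}\log n$.
\item[(ii)] There is a test $\Psi(a)$ that satisfies \eqref{similar} and equals $\Psi^{\alpha+h(D)}$ on $\{D\leq K\}$.
\item[(iii)] Any exact test based on $a$ that rejects for large values of $T$ on each set $\{D=t\}$, $t\leq K$, agrees with $\Psi$ almost everywhere on $\{D\le K\}$, apart from its treatment of ties.
\end{itemize}
\end{theorem}

The next theorem shows that the existence of an exact test is not a large-sample phenomenon.

\begin{theorem}\label{thm2}
Fix a model matrix satisfying {\rm (A2)} for some $\delta>0$, and suppose that $n>2(p-q)$. For every $\alpha\in(0,1)$ there is $K>0$ such that, for every statistic $T(a)$, equation \eqref{volterra} has a unique solution on $(0,K]$ and conclusions {\rm (ii)} and {\rm (iii)} of Theorem~\ref{thm1} hold.
\end{theorem}

Some comments are in order. The exceptional event $\{D>K\}$ is rare unless $\phi K$ is small. Indeed $D\leq n^{-1}\sum_l\rho(\varepsilon_l)$ under $\mathcal{H}_0$, and $\Es\,\e^{\phi\rho(\varepsilon_l)/2}=c(\phi)/c(\phi/2)\leq2$ because $c(\phi)/\phi$ is decreasing. Therefore
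\begin{equation}\label{rare}
\Pp_\phi(D>K)\leq\bigl(2\e^{-\phi K/2}\bigr)^n.
\end{equation}

For $T=\ST$, no randomization is needed on $\{D\le K\}$. The set $\{D=t\}$ is a connected analytic manifold, and $\ST$ is analytic on it. By strict concavity of the log-likelihood, $\ST$ vanishes exactly when $\bm{X}_1^\top(\bm{w}-\bm{1}_n)=\bm{0}$. Every ray from $\bm{1}_n$ within the affine space \eqref{likeq} meets $\{D=t\}$, and some of these rays satisfy the last equation while others do not. So $\ST$ is not constant on $\{D=t\}$, and ties have measure zero. On $\{D\leq K\}$ the exact test is thus
\[
\text{reject }\mathcal{H}_0\quad\text{if}\quad\ST>c_\alpha(D),
\]
where $c_\alpha(t)$ is the upper $\{\alpha+h(t)\}$-quantile of $\ST$ under $\nu_t$. The function $c_\alpha$ depends only on $\alpha$ and the model matrix. By part (iii), it is the only deviance-dependent critical value compatible with exactness.

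The use of Laplace transforms to study similar tests goes back to \citet{Wijsman1958} and \citet{Linnik1968}. The special feature here is that the fitted deviance never exceeds the deviance at the true parameter. This is why \eqref{E} at $s$ involves only samples with $D\leq s$.

\section{Power properties}\label{power}

Let $\Psi_0$ be the LR, Wald, score or gradient test with the $\chi^2_q$ critical value, or any of the corrected versions in \citet{VFL2014}. These tests are equivalent to first order. The next result shows that the exact test belongs to the same class.

\begin{theorem}\label{thm3}
Let $\Psi$ be the test of Theorem~\ref{thm1} with $T=\ST$. Under $\mathcal{H}_0$, we have $\Es_\phi|\Psi-\Psi_0|\to0$ as $n\to\infty$. The convergence is uniform over model matrices satisfying {\rm (A1)} and {\rm (A2)}, and over $\phi$ in compact subsets of $[2/K,\infty)$.
\end{theorem}

The restriction on $\phi$ disappears if $K$ grows slowly with $n$. Condition (A2) can be arranged by setting aside a vanishing fraction of the observations. This gives the following statement.

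\begin{corollary}\label{cor}
Fix $p$, $q$, $\alpha$ and $\delta$, and consider any sequence of model matrices satisfying {\rm (A1)}. For all sufficiently large $n$ there are tests $\Psi_n$ satisfying \eqref{similar} such that, for every $\phi>0$,
\[
\Es|\Psi_n-\Psi_0|\to0
\]
under $\mathcal{H}_0$ and under every sequence of Pitman alternatives. In particular, $\Psi_n$ has the same limiting local power as the LR test.
\end{corollary}

\section{Discussion}\label{discussion}

In gamma regression with logarithmic link, the size distortion that Bartlett-type corrections reduce can be made exactly zero. This holds with nuisance covariates and unknown precision, and it costs nothing in first-order power. For ordinary samples the only change is a new critical value for the usual statistic.

The results have limits. The constant $n_0$ in Theorem~\ref{thm1} and the constant $K$ in Theorem~\ref{thm2} have not been evaluated. On $\{D>K\}$ the test is randomized and rejects with probability close to $\alpha$. So, for fixed $n$, it has little power when the dispersion is huge or the alternative is very distant. We have proved only first-order agreement with the Bartlett-corrected tests, and we have not solved \eqref{volterra} numerically. Finally, invariance is what reduces the problem to an equation in one variable. For the inverse normal model with logarithmic link, the corresponding equation also involves $\bm{\beta}_2$, and the existence of an exact efficient test remains open.

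\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $p$, $\delta$ and the order of differentiation, and further dependence is shown by subscripts. Functions of $r$ vanish for $r<0$.

\subsection{The kernel}\label{kernel}

\begin{lemma}\label{lem1}
Let $\lambda(v)=\log\sum_i\omega_i\e^{x_i^\top v}$, where $\omega$ is a probability vector with $\sum_i\omega_ix_i=0$ and $J=\sum_i\omega_ix_ix_i^\top\succeq\eta\bm{I}$. Then $\lambda(v)\geq c_\eta\min(|v|^2,|v|)$. Moreover ${\rm vol}\{\lambda\leq r\}=r^{m/2}A(r)$, where $A$ is smooth on $[0,\infty)$, $|A^{(j)}(r)|\leq C_\eta(1+r)^C$, and $A(0)(\det J)^{1/2}$ depends only on $m$.
\end{lemma}

\begin{proof}
The derivatives of $\lambda$ are cumulants of a bounded vector, so they are bounded. Also $\nabla^2\lambda(v)\succeq\e^{-2|v|/\delta}J$, and convexity gives the lower bound on $\lambda$.

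For a unit vector $\theta$ and real $u$, put $F(u)={\rm sgn}(u)\lambda(u\theta)^{1/2}=uG(u)^{1/2}$, where
\[
G(u)=\int_0^1(1-\tau)\,\theta^\top\nabla^2\lambda(\tau u\theta)\,\theta\,\dd\tau.
\]
The function $G$ has bounded derivatives and $G(u)\geq c_\eta/(1+|u|)$. Convexity gives $F'\geq G^{1/2}/2$. Hence the inverse $R(y,\theta)$ of $F$ is smooth in $y$, and it and its derivatives are polynomially bounded.

In polar coordinates, $A(y^2)=m^{-1}\int\{R(y,\theta)/y\}^m\,\dd\theta$. The right side is smooth and even in $y$, since $R(-y,-\theta)=-R(y,\theta)$. If $b$ is smooth and even, then so is $b'(y)/(2y)=\frac12\int_0^1b''(\tau y)\,\dd\tau$. Iterating this gives the bounds on $A^{(j)}$. The value $A(0)$ is the volume of $\{v^\top Jv\leq2\}$.
\end{proof}

\begin{lemma}\label{lem2}
Convolution with $V_0$ has an inverse $\cL$ on distributions supported in $[0,\infty)$, with the following properties.
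\begin{itemize}
\item[(i)] $\cL f=\ell*f^{(m+1)}$, where $\int|\ell|\leq C$ and $|\ell^{(j)}(r)|\leq C\e^{-r/2}$ for $r\geq1$.
\item[(ii)] If $f(r)=r^{m/2}A(r)$ with $A$ smooth and $A(0)=0$, then $\cL f$ is a function, and
\[
|\cL f(r)|\leq C(1+r)^C\max_{j\leq m+3}\,\sup_{[0,r]}|A^{(j)}|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Evaluate $\int_{\R^{m+1}}\exp\{\sum_j\pi_j(\zeta u_j-\e^{u_j})\}\,\dd u$ once as a product, and once by substituting $u_j=u_0+x_j^\top v$. This gives Dirichlet's integral
\[
\int\e^{-\zeta\lambda_0(v)}\dd v\ \propto\ \Gamma(\zeta)^{-1}\prod_{j\in\cB}\Gamma(\pi_j\zeta)\,\pi_j^{-\pi_j\zeta}.
\]
So the reciprocal of the Laplace transform of $V_0$ is $\zeta^{m+1}N(\zeta)$, where
\[
N(\zeta)=C_0\,\Gamma(1+\zeta)\prod_{j\in\cB}\frac{\pi_j^{\pi_j\zeta}}{\Gamma(1+\pi_j\zeta)},\qquad c\leq C_0\leq C.
\]
Let $\ell$ be the distribution with Laplace transform $N$, and define $\cL$ by the formula in (i).

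The function $N$ is analytic for ${\rm Re}\,\zeta>-1$. By Stirling's formula,
\[
\zeta^{m/2}N(\zeta)=C_1\{1+C_2/(1+\zeta)+O(|\zeta|^{-2})\}
\]
as $\zeta\to\infty$ with $|\arg\zeta|\le3\pi/4$, where $C_1$ and $|C_2|$ are bounded. Fourier inversion shows that $\zeta^{m/2}N(\zeta)/C_1-1$ is the Laplace transform of a bounded function $\ell_0$. Thus $\ell$ is the Riemann--Liouville integral of order $m/2$ of a point mass plus a bounded function, and it is locally integrable. By Cauchy's estimates, the derivative of order $j+2$ of $\zeta^jN(\zeta)$ is $O\{(1+|\zeta|)^{-2}\}$ on ${\rm Re}\,\zeta=-1/2$. So $r^{j+2}\e^{r/2}\ell^{(j)}(r)$ is bounded, which proves (i).

For (ii), write $\cL f=C_1(f_1+\ell_0*f_1)$, where $f_1$ is the derivative of $f$ of order $m/2+1$. We have $f=r^{m/2+1}A_1$ with $A_1(r)=\int_0^1A'(\tau r)\,\dd\tau$. If $m$ is even, the bound follows from Leibniz's rule. If $m$ is odd, $f_1$ is the derivative of integer order $(m+3)/2$ of
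\[
\frac{r^{(m+3)/2}}{\Gamma(1/2)}\int_0^1(1-\tau)^{-1/2}\tau^{m/2+1}A_1(\tau r)\,\dd\tau,
\]
and the bound follows in the same way.
\end{proof}

Write $V_a=r^{m/2}A_a$ and $V_0=r^{m/2}A_0$, so that $\kappa_a=A_a(0)/A_0(0)$. The function $e_a=\cL(V_a-\kappa_aV_0)$ satisfies \eqref{factor}. The two lemmas give
\begin{equation}\label{ebound}
c\leq\kappa_a\leq C_\eta\quad\text{and}\quad|e_a(r)|\leq C_\eta(1+r)^C\qquad\text{whenever }J_a\succeq\eta\bm{I}.
\end{equation}

\subsection{Bounded values of the deviance}

Let $W(t)$ be the Lebesgue measure of $\{D\leq t\}$.

\begin{lemma}\label{lem3}
We have $J_a\succeq c_L\bm{I}$ on $\{D\leq L\}$. Moreover, for all $t>0$,
\[
kW(t)\leq(2+\log n)\,tW'(t),\qquad W(t)\leq Cn^{(m+1)/2}\e^{n(t+1)}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon=\delta^3/2$. If $D\le L$, then $\sum_l\rho(\log w_l)\leq nL$. Since $\rho(u)\geq-u-1$, at most $\epsilon n$ indices have $\log w_l<-1-L/\epsilon$. By (A1), $J_a\succeq\e^{-1-L/\epsilon}(\delta/2)\bm{I}$.

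Next, $u(\e^u-1)\leq\{2+\max(u,0)\}\rho(u)$ for all $u$, and $w_l\leq n$. Therefore
\begin{equation}\label{radial}
a^\top\nabla D=\frac1n\sum_l(w_l-1)\log w_l\leq(2+\log n)D.
\end{equation}
The divergence theorem for the field $a$ on $\{D\leq t\}$ gives the first inequality.

Finally, $\sum_l\rho(\log w_l+u+x_l^\top v)\leq nD+C$ when $|u|,|v|\leq n^{-1/2}$, and $c(1)=\e^{-1}$. So $p_1(a)\geq cn^{-(m+1)/2}\e^{-n(D+1)}$. The second inequality follows from $\int p_1=1$.
\end{proof}

\begin{lemma}\label{lem4}
Let $0<K<L$. For a function $h$ on $(0,L]$, let $\bar h$ be its truncation to $[-\alpha,1-\alpha]$, and put
\[
g_h=\Psi^{\alpha+\bar h(D)}-\alpha\ \text{ on }\{D\leq K\},\qquad g_h=\bar h(D)\ \text{ on }\{K<D\leq L\}.
\]
There is a unique $h$ such that $M(s)h(s)=-\int_{D<s}g_h\,e_a(s-D)\,\dd a$ on $(0,L]$, and uniqueness also holds on every shorter interval $(0,s_0]$. This solution satisfies
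\begin{equation}\label{hbound}
|h(s)|\leq C_L\,\frac{(2+\log n)s}{k}\,\frac{W\{\min(s,K)\}}{W(s)},\qquad\int_{D\leq L}|g_h|\,\dd a\leq C_LW(K).
\end{equation}
If $|h|\leq\min(\alpha,1-\alpha)$, then $g_h$ satisfies \eqref{E} on $(0,L]$.
\end{lemma}

\begin{proof}
Put $\sigma=Mh$, and call the right side of the equation $\Phi\sigma(s)$. The tests $\Psi^u$ increase with $u$, so $\int|g_h-g_{h'}|\,\dd\nu_t\leq|h(t)-h'(t)|$ for any two functions $h$ and $h'$. By Lemma~\ref{lem3} and \eqref{ebound},
\[
|\Phi\sigma(s)-\Phi\sigma'(s)|\leq C_L\int_0^s|\sigma-\sigma'|,\qquad|\Phi0(s)|\leq C_LW\{\min(s,K)\}.
\]
Every $\Phi\sigma$ is bounded. Picard iteration therefore gives a unique solution on each interval $(0,s_0]$, and Gronwall's inequality gives $|\sigma(s)|\leq C_LW\{\min(s,K)\}$. Since $M\geq cW'$, the bounds \eqref{hbound} follow from Lemma~\ref{lem3}. If the truncation is inactive, then $\int g_h\,\dd\nu_s=h(s)$, which gives \eqref{E}.
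\end{proof}

\subsection{Large values of the deviance}\label{deep}

We now construct the samples that will carry the correction beyond $L$. Let $t\geq L_0$, where $L_0$ is a large constant. Given numbers $b_l\geq t/4$, $l\in\cO$, set
\[
w_l=\e^{-b_l}\quad(l\in\cO),\qquad w_j=n\pi_j-\sum_{l\in\cO}\vartheta_{lj}w_l\quad(j\in\cB).
\]
The $\vartheta_{lj}$ are bounded, so $w_j=n\pi_j\{1+O(\e^{-t/4})\}$. The vector $\bm{w}$ satisfies \eqref{likeq}. It is therefore the vector of ratios of a unique $a=a(b)$, and $J_a\succeq(\delta/2)\bm{I}$. The map $b\mapsto a$ is injective. With $\Theta=(\vartheta_{lj})_{l\in\cO,j\in\cB}$,
\[
-\partial a/\partial b=\bm{I}+\Theta\,{\rm diag}(w_j^{-1})_{j\in\cB}\,\Theta^\top{\rm diag}(w_l)_{l\in\cO},
\]
and this matrix has determinant at least one.

Let $\cO'=\cO\setminus\{n\}$. For $\theta\in[1/4,1/2]^{\cO'}$, put $b_l=t\theta_l$ for $l\in\cO'$, and choose $b_n$ so that $D=t$. That is,
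\begin{equation}\label{bn}
b_n=nt-t\sum_{l\in\cO'}\theta_l+\sum_{j\in\cB}\log w_j.
\end{equation}
There is exactly one solution with $b_n\geq t/4$, because $D<t$ at $b_n=t/4$ and $1/(2n)\leq\partial D/\partial b_n\leq2/n$.

Fix a smooth probability density $\omega$ supported in $[1/4,1/2]$, and put $\Omega(\theta)=\prod_{l\in\cO'}\omega(\theta_l)$. Let $G_t$ be the distribution of $a$ when $\theta$ has density $\Omega$. It is carried by $\{D=t\}$. The Jacobian of $(t,\theta)\mapsto a$ is at least $t^{k-1}$. So, for any locally bounded function $\sigma$, the signed measure $\int_L^\infty\sigma(t)G_t\,\dd t$ has a Lebesgue density $g$ with
\begin{equation}\label{gbound}
|g(a)|\leq|\sigma(t)|\,t^{-(k-1)}\sup\Omega\qquad\text{on }\{D=t\}.
\end{equation}

Let $\bar\kappa_t$, $\bar V_t$ and $E_t$ be the averages of $\kappa_a$, $V_a$ and $e_a$ under $G_t$. Suppose that $g$ is already defined on $\{D\leq L\}$, and that we extend it by the density just described. For $s>L$, equation \eqref{E} then reads
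\begin{equation}\label{Edeep}
\bar\kappa_s\sigma(s)+\int_L^s\sigma(t)E_t(s-t)\,\dd t=-f_g(s),\qquad f_g(s)=\int_{D\leq L}g\,e_a(s-D)\,\dd a.
\end{equation}
We need two estimates for its kernel. The first says that it is negligible near the diagonal.

\begin{lemma}\label{lem5}
There is $c_0>0$ such that, for $t\geq L_0$ and $a$ in the support of $G_t$,
\[
|\kappa_a-1|+\sup_{[0,c_0t]}|(A_a-\kappa_aA_0)^{(j)}|+\sup_{[0,c_0t]}|e_a|\leq C\e^{-ct}.
\]
\end{lemma}

\begin{proof}
By \eqref{likeq}, $\e^{\lambda_a(v)}-1=n^{-1}\sum_iw_i\rho(x_i^\top v)$. Similarly $\e^{\lambda_0(v)}-1=\sum_j\pi_j\rho(x_j^\top v)$. For $|v|\leq\delta t/8$, the indices in $\cO$ contribute at most $C|v|^2\e^{-t/8}$ to the first sum. By the lower bound in Lemma~\ref{lem1}, the ratio of the two sums lies between $1-\epsilon$ and $1+\epsilon$, where $\epsilon=C\e^{-t/10}$. By concavity of the logarithm, the same holds for $\lambda_a/\lambda_0$.

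If $c_0$ is small, the sets $\{\lambda_a\le 2c_0t\}$ and $\{\lambda_0\le2c_0t\}$ lie in $\{|v|\leq\delta t/8\}$. Hence $V_0\{r/(1+\epsilon)\}\leq V_a(r)\leq V_0\{r/(1-\epsilon)\}$ for $r\leq c_0t$. It follows that $|A_a-A_0|\leq C\epsilon t^C$ on $[0,c_0t]$. On an interval of length at least one, supremum norms satisfy $\|f^{(j)}\|\leq C(\|f\|+\|f\|^{1/2}\|f^{(2j)}\|^{1/2})$. Together with Lemma~\ref{lem1}, this bounds the derivatives. Lemma~\ref{lem2}(ii) then bounds $e_a$.
\end{proof}

Away from the diagonal, \eqref{ebound} loses a power of $t$, which we cannot afford. Averaging over $\theta$ removes this loss. Put
\[
\xi_i=x_i^\top v+\log(w_i/n),\qquad\lambda=\lambda_a(v)=\log\sum_i\e^{\xi_i},\qquad d_i=\lambda-\xi_i\geq0.
\]
We shall need the condition
\begin{equation}\label{gap}
\max_{l\in\cO}d_l\geq c_1t\qquad\text{for all }v\text{ and all }\theta\text{ in the support of }\Omega.
\end{equation}
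It holds with $c_1=1$ when $n$ exceeds a constant. Indeed $\sum_{i=1}^nd_i=n(\lambda+t+\log n)$, while $d_j\leq C(1+\lambda)$ for $j\in\cB$ by Lemma~\ref{lem1}.

\begin{lemma}\label{lem6}
Assume \eqref{gap} and $t\geq\max(n,L_0)$. With constants that may also depend on $c_1$,
\[
|\bar V_t^{(j)}(r)|\leq n^Cr^{m-j}\quad(r\geq c_0t/2),\qquad|E_t(r)|\leq n^C/r\quad(r\geq c_0t).
\]
Moreover, for a fixed model matrix, $e_a(r)$ is bounded uniformly over $r\geq0$ and over $a$ in any compact set.
\end{lemma}

\begin{proof}
The derivative $\bar V_t'$ is the density of the image of $\Omega(\theta)\,\dd\theta\,\dd v$ under $\lambda$. We estimate its derivatives by the usual device of integrating by parts along a vector field. Our field dilates $(v,b)$, and keeps $D$ fixed by moving those $b_l$ that have almost no effect on $\lambda$.

Take a smooth $\chi\ge0$ that equals $0$ on $[0,c_1/2]$ and $1$ on $[c_1,\infty)$. Put $\Sigma=\sum_{l\in\cO}\chi(d_l/t)$, so that $\Sigma\geq1$ by \eqref{gap}. Let $\tau_l=\chi(d_l/t)/\Sigma$ for $l\in\cO$ and $\tau_j=0$ for $j\in\cB$. Define
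\[
Y=v^\top\nabla_v+\sum_{l\in\cO'}(\theta_l-n\tau_l)\frac{\partial}{\partial\theta_l}.
\]
For $j\in\cB$, implicit differentiation of \eqref{bn} shows that every $\theta$-derivative of $\log w_j$ of positive order is $O\{(nt)^C\e^{-t/4}\}$. Recall that $t\geq n$. Using \eqref{bn} and $\sum_l\tau_l=1$, we get
\[
Y\xi_i=\xi_i+nt\tau_i+R_i,\qquad|R_i|\leq C\log n.
\]
Here $R_l=\log n$ for $l\in\cO'$, $R_j=Y\log w_j-\log(w_j/n)$ for $j\in\cB$, and $R_n=\log n+\sum_{j\in\cB}(\log w_j-Y\log w_j)$. Since $\sum_i\e^{-d_i}=1$, it follows that
\begin{equation}\label{Yd}
Y\lambda=\lambda+U,\qquad Yd_i=d_i+U-R_i-nt\tau_i,\qquad U=\sum_i\e^{-d_i}(nt\tau_i+R_i-d_i).
\end{equation}
The sum $\sum_id_i\e^{-d_i}$ is an entropy, and so is at most $\log n$. Thus $U\geq-C\log n$. If $L_0$ is large, then $Y\lambda\geq\lambda/2$ on $\{\lambda>c_0t/3\}$.

Consider the following generators, each of size at most $C\log n$:
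\begin{itemize}
\item the $\theta_l$, and the $\log w_j$ for $j\in\cB$ with their $\theta$-derivatives;
\item the functions $d_i^j\e^{-d_i}$ for $j\ge0$, and $1/\Sigma$;
\item the functions $u(d_i/t)$, where $u$ is smooth, vanishes on $[0,c_1/2]$, and has $x^ju^{(j)}(x)$ bounded for every $j$.
\end{itemize}
The last class of functions $u$ is closed under passing to $u'$, to $xu'$ and to $u/x$. Call a function \emph{tame} if it is a polynomial of bounded degree in the generators, with coefficients whose absolute values sum to at most $n^C$. Tame functions are bounded by $n^C$.

The large factor $t$ in \eqref{Yd} is absorbed by the identity
\[
t\tau_i\,d_i^j\e^{-d_i}=\Sigma^{-1}\,d_i^{j+1}\e^{-d_i}\,\frac{\chi(d_i/t)}{d_i/t},\qquad i\in\cO.
\]
So $R_i$ and $U$ are tame. By \eqref{Yd} and the same identity, $Y$ maps each generator to a tame function, and hence it preserves tameness. The functions $t^{-1}\partial\xi_i/\partial\theta_l$ are tame. Therefore so are $t^{-1}\partial d_i/\partial\theta_l$ and ${\rm div}\,Y=m+k-1-n\sum_{l\in\cO'}\partial\tau_l/\partial\theta_l$.

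Put $Y^*f=-{\rm div}\{fY/(\lambda+U)\}$. For smooth $F$ with compact support in $(c_0t/3,\infty)$, integration by parts gives
\[
\int F^{(j)}(\lambda)\,\Omega\,\dd\theta\,\dd v=\int F(\lambda)\,(Y^*)^j\Omega\,\dd\theta\,\dd v.
\]
By the preceding paragraph, $|(Y^*)^j\Omega|\leq n^C\lambda^{-j}\sum_{|\iota|\leq j}|\partial^\iota\Omega|$. Since $\Omega$ is a product, $\sum_{|\iota|\leq j}\int|\partial^\iota\Omega|\leq n^C$. By convexity and Lemma~\ref{lem1}, $V_a'(r)\leq mV_a(r)/r\leq Cr^{m-1}$ for $r\ge1$. These three bounds give the estimate for $\bar V_t^{(j)}$.

The same argument applies to a single function $\lambda$, with $Y=v^\top\nabla_v$ and no variable $\theta$, provided its weights are bounded away from zero. It gives $|V_0^{(j)}(r)|\leq Cr^{m-j}$ for $r\geq C$. For a fixed model matrix, it gives the same bound for $V_a$, uniformly on compact sets of $a$.

Now $E_t=\cL\Delta$ with $\Delta=\bar V_t-\bar\kappa_tV_0$. Take a smooth $\chi_1$ that equals $1$ on $[0,c_0/2]$ and $0$ on $[c_0,\infty)$, and write
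\begin{equation}\label{split}
\Delta_1(r)=\chi_1(r/t)\Delta(r),\qquad\Delta_2=\Delta-\Delta_1.
\end{equation}
For $r\leq2c_0t$, Lemmas~\ref{lem2}(ii) and~\ref{lem5} give $|\cL\Delta_1(r)|\leq C\e^{-ct}$. For $r\geq2c_0t$, Lemma~\ref{lem2}(i) gives $|\cL\Delta_1(r)|\leq C\e^{-r/4}\int|\Delta_1|\leq C\e^{-r/4}$. The function $\Delta_2$ vanishes on $[0,c_0t/2]$ and $|\Delta_2^{(m+1)}(r)|\leq n^C/r$. So $|\cL\Delta_2(r)|\leq n^C/r$ by Lemma~\ref{lem2}(i). This proves the bound for $E_t$. Splitting $V_a-\kappa_aV_0$ in the same way, with a fixed cutoff, proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

Choose $L\geq\max(L_0,\,\e^{K+2}\sup\omega)$. By Lemma~\ref{lem5}, we can take it so large that $\bar\kappa_t\geq1/2$ for $t\geq L$ and $\int_L^\infty\sup_{[0,c_0t]}|E_t|\,\dd t\leq1/8$. The choice does not depend on $n$.

Apply Lemma~\ref{lem4}. By \eqref{hbound}, $|h|\leq C_Ln^{-1}\log n$, so the truncation is inactive for large $n$. This proves (i). Part (iii) follows, because \eqref{E} is necessary for exactness and the solution of \eqref{volterra} is unique.

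Put $g=g_h$ on $\{D\leq L\}$. It remains to solve \eqref{Edeep}. For $t\ge L$ and $s\geq(1+c_0)t$, we have
\[
|E_t(s-t)|\leq n^Ct^{-1}(s/t)^C.
\]
This comes from Lemma~\ref{lem6} if $t\geq n$, and from \eqref{ebound} if $t<n$.

Let $\gamma=n^{1/2}$ and $\|\sigma\|=\sup_{s>L}|\sigma(s)|(s/L)^{-\gamma}$. Split the integral in \eqref{Edeep} at $t=s/(1+c_0)$. The norm of the integral operator is then at most
\[
\frac18+n^C\int_0^{1/(1+c_0)}u^{\gamma-C-1}\,\dd u,
\]
which is less than $1/4$ for large $n$. By \eqref{ebound} and \eqref{hbound}, $\|f_g\|\leq C_LW(K)$. So the Neumann series converges and gives a solution of \eqref{Edeep} with $\|\sigma\|\leq C_LW(K)$.

By \eqref{gbound} and Lemma~\ref{lem3}, the resulting extension of $g$ satisfies, on $\{D=t\}$ with $t>L$,
\[
|g|\leq C_Ln^{(m+1)/2}\e^{n(K+1)}\Bigl(\frac{\sup\omega}{L}\Bigr)^{k-1}\Bigl(\frac tL\Bigr)^{\gamma-k+1}\leq C_Ln^{(m+1)/2}\e^{-n}.
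\]
For large $n$, the function $\Psi=\alpha+g$ therefore takes values in $[0,1]$. It satisfies \eqref{E} for almost all $s>0$, so it is exact. \qed

\subsection{Proof of Theorem~\ref{thm2}}

Here all constants may depend on the model matrix. When $n$ is small, the solution of \eqref{Edeep} may grow faster than the rate $t^{k-1}$ allowed by \eqref{gbound}. We show that this imposes only finitely many linear conditions on $f_g$, and that they can be met.

We first arrange \eqref{gap}. Let $\mathcal{S}\subset\R^k$ be the space of vectors $(x_l^\top v-u)_{l\in\cO}$. Its dimension is at most $m+1$, and $m+1<k$ because $n>2(p-q)$. Since $d_l=b_l-x_l^\top v+\lambda+\log n$, the maximum of $d_l$ over $\cO$ is at least the supremum-norm distance from $b$ to $\mathcal{S}$. As $t\to\infty$, the vector $b/t$ tends uniformly to $(\theta,\theta_n)$, where $\theta_n=n-\sum_{l\in\cO'}\theta_l$. These limit vectors span $\R^k$. So they avoid $\mathcal{S}$ when $\theta$ lies in a suitable small closed box. Take for $\Omega$ a smooth product density supported in this box. Then \eqref{gap} holds for large $t$ with some $c_1>0$, and the arguments of Section~\ref{deep} apply unchanged.

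Next we show that $tE_t(tu)$ has a limit as $t\to\infty$, for each $u>0$. We have
\[
t^{-1}\lambda_a(tv)\to\max\Bigl\{\max_{j\in\cB}x_j^\top v,\ \max_{l\in\cO}(x_l^\top v-\theta_l)\Bigr\}
\]
uniformly, and likewise $t^{-1}\lambda_0(tv)\to\max_{j\in\cB}x_j^\top v$. So the function $t^{-m}\Delta_2(tu)$ from \eqref{split} converges pointwise. By Lemma~\ref{lem6}, its derivatives of all orders are locally bounded uniformly in $t$, so they converge locally uniformly. Lemma~\ref{lem2}(i) now shows that $t\,\cL\Delta_2(tu)$ converges, while $t\,\cL\Delta_1(tu)\to0$.

Put $H_t(y)=tE_t\{t(\e^y-1)\}$ for $y>0$, and let $H$ be its limit. By Lemmas~\ref{lem5} and~\ref{lem6}, the $H_t$ are uniformly bounded. The function $1+\int_0^\infty\e^{-\zeta y}H(y)\,\dd y$ is analytic and not identically zero for ${\rm Re}\,\zeta>0$. Choose $\gamma\in(0,1)$ so that it has no zero on the line ${\rm Re}\,\zeta=\gamma$. Substitute $s=L\e^x$ and $\sigma(s)=\e^{\gamma x}\varsigma(x)$. The left side of \eqref{Edeep}, multiplied by $\e^{-\gamma x}$, becomes an operator on $L^\infty(0,\infty)$. By dominated convergence, as $L\to\infty$ it converges in norm to
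\[
\varsigma\mapsto\varsigma(x)+\int_0^x\e^{-\gamma(x-x')}H(x-x')\varsigma(x')\,\dd x'.
\]

We use the theorem of \citet{Krein1962}: if a kernel is integrable on $\R$ and one plus its Fourier transform has no real zero, then the identity plus the corresponding Wiener--Hopf operator is Fredholm on $L^\infty(0,\infty)$. Fredholm operators form an open set. We can therefore fix $L$ so that the left side of \eqref{Edeep} is a Fredholm operator on the space $\mathcal{X}$ of functions on $(L,\infty)$ that are $O(s^\gamma)$. Its range is closed and has finite codimension. By the open mapping theorem, each element of the range has a preimage of comparable norm. Let $\Pi$ be the quotient map of $\mathcal{X}$ by the range. By the last part of Lemma~\ref{lem6},
\begin{equation}\label{fg}
\|f_g\|_{\mathcal{X}}\leq C\int_{D\leq L}|g|\,\dd a.
\end{equation}

For $t\geq0$, let $\mathcal{G}_t$ be the space of bounded functions supported in $\{t\leq D\leq L\}$ that satisfy \eqref{E} on $(0,L]$. The spaces $\{\Pi f_g:g\in\mathcal{G}_t\}$ increase as $t\downarrow0$ and have bounded dimension. So they all equal one space $\mathcal{Q}$ for $0<t\leq t_*$, for some $t_*>0$.

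We claim that $\Pi f_g\in\mathcal{Q}$ for $g\in\mathcal{G}_0$ as well. Given $t>0$, solve a linear Volterra equation on $[t,L]$ to find $h_t$, vanishing on $(0,t)$, such that $g\bm{1}\{D\geq t\}+h_t(D)\in\mathcal{G}_t$. Gronwall's inequality gives $|Mh_t|\leq CW(t)\sup|g|$. So these functions tend to $g$ in $L^1$ as $t\downarrow0$, and the claim follows from \eqref{fg}.

Now apply Lemma~\ref{lem4} with $K<t_*$. Lemma~\ref{lem3} gives $W(K)/W(s)\leq(K/s)^c$ for $s\ge K$. So, by \eqref{hbound}, $\sup|h|\to0$ as $K\to0$, and $g_h\in\mathcal{G}_0$ for small $K$. Fix finitely many elements of $\mathcal{G}_{t_*}$ whose images form a basis of $\mathcal{Q}$. By \eqref{hbound} and \eqref{fg}, a linear combination $g'$ of them satisfies $\Pi f_{g'}=\Pi f_{g_h}$ and $\sup|g'|\leq CW(K)$.

For $g=g_h-g'$, equation \eqref{Edeep} then has a solution with $|\sigma(s)|\leq CW(K)s^\gamma$. Since $\gamma<k-1$, the bound \eqref{gbound} gives $|g|\leq CW(K)$ on $\{D>L\}$. For small $K$, the function $\Psi=\alpha+g$ takes values in $[0,1]$ and is exact. It equals $\Psi^{\alpha+h(D)}$ on $\{D\leq K\}$, because $g'$ vanishes there. Uniqueness follows as in Theorem~\ref{thm1}. \qed

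\subsection{Proof of Theorem~\ref{thm3}}

It is enough to argue along an arbitrary sequence of model matrices and a convergent sequence of values of $\phi$. Let $\bm{P}$ be the projection onto the orthogonal complement of the column space of $\bm{X}_2$ within that of $\bm{X}$. By standard first-order theory, each of the statistics under consideration equals $Q+o_p(1)$, where $Q=\phi\,|\bm{P}(\e^{\bm{\varepsilon}}-\bm{1}_n)|^2$ is asymptotically $\chi_q^2$. So we may take $\Psi_0=\bm{1}\{\ST>x_\alpha\}$, with $x_\alpha$ the upper $\alpha$-quantile of $\chi^2_q$.

By \eqref{density} and \eqref{factor}, the conditional distribution of $a$ given $D=t$ has a density with respect to $\nu_t$ proportional to $1+\kappa_a^{-1}\int_0^\infty\e^{-n\phi r}e_a(r)\,\dd r$. By \eqref{ebound}, this is $1+O(n^{-1})$ for $t\leq K$. Hence $\Es(\Psi\mid D)=\alpha+o(1)$ uniformly on $\{D\leq K\}$. On each level set of $D$ in this region, both tests reject for large values of $\ST$, so one of them dominates the other. With \eqref{rare}, this gives
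\[
\Es|\Psi-\Psi_0|\leq\Es\bigl|\Es(\Psi_0\mid D)-\alpha\bigr|+o(1).
\]
It remains to prove that, for arbitrary Borel sets $A_n$,
\begin{equation}\label{indep}
\Es[(\Psi_0-\alpha)\bm{1}\{D\in A_n\}]\to0.
\end{equation}

We smooth the indicator by a random change of scale. Fix $\eta>0$, let $Z$ be an independent standard normal variable, and put $\bm{\varepsilon}'=\exp(\eta Zn^{-1/2})\bm{\varepsilon}$. The scale family generated by $\varepsilon_l$ is regular. So the distributions of $\bm{\varepsilon}'$ and $\bm{\varepsilon}$ are contiguous, and their total variation distance is at most $C_\phi\eta$. Since $\bm{P}\bm{1}_n=\bm{0}$, a variance calculation gives $\bm{P}(\e^{\bm{\varepsilon}'}-\e^{\bm{\varepsilon}})=o_p(1)$. Thus $\ST(\bm{\varepsilon}')=Q(\bm{\varepsilon})+o_p(1)$.

By the equality in \eqref{radial}, the derivative of $u\mapsto D(u\bm{\varepsilon})$ equals $\Es\{\varepsilon_1(\e^{\varepsilon_1}-1)\}+o_p(1)=1/\phi+o_p(1)$ when $u=1+O(n^{-1/2})$. The derivative is monotone, so this holds uniformly on such intervals. Hence, given $\bm{\varepsilon}$, the distribution of $n^{1/2}D(\bm{\varepsilon}')$ is within $o_p(1)$ in total variation of the normal distribution with mean $n^{1/2}D(\bm{\varepsilon})$ and variance $\eta^2/\phi^2$. Up to an error $C_\phi\eta+o(1)$, the left side of \eqref{indep} is therefore
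\[
\Es\bigl[(\bm{1}\{Q>x_\alpha\}-\alpha)\,f_n\bigl(n^{1/2}\{D-\Es\rho(\varepsilon_1)\}\bigr)\bigr],
\]
where the functions $f_n$ are uniformly bounded and uniformly Lipschitz.

The argument of $f_n$ equals $n^{-1/2}\sum_l\{\rho(\varepsilon_l)-\Es\rho(\varepsilon_l)\}+o_p(1)$. This sum is uncorrelated with $\bm{P}\e^{\bm{\varepsilon}}$, again because $\bm{P}\bm{1}_n=\bm{0}$. By the central limit theorem, it is asymptotically independent of $Q$. So the last expectation tends to zero. Letting $\eta\to0$ proves \eqref{indep}. \qed

\subsection{Proof of Corollary~\ref{cor}}

We claim that for each small $\eta>0$ there is $\delta'>0$ with the following property. For large $n$, every model matrix satisfying (A1) has a subsample of at least $(1-\eta)n$ rows that, after recentering, satisfies (A1) and (A2) with $\delta'$.

If not, take a sequence of counterexamples with $n\to\infty$ and $\delta'\to0$. Along a subsequence, the empirical distribution of the $x_l$ converges to a distribution with compact support, mean zero and nonsingular covariance matrix. Some finite subset $F$ of its support has the origin in the interior of its convex hull. Reweight the distribution by $f(x)=1-\eta/2+u^\top x$. For small $u$ we have $1-\eta<f<1$, and the reweighted means fill a neighborhood of the origin. Choose $u$ so that this mean lies in the convex hull of $F$, but in no proper affine subspace spanned by points of $F$. By Carath\'eodory's theorem, it lies in the interior of a simplex with vertices in $F$.

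Now retain row $l$ with probability $f(x_l)$, fix a realization for which the law of large numbers holds, and add $m+1$ rows that approach the vertices. The resulting subsamples satisfy (A2) with a fixed constant. They satisfy (A1) because $\eta$ is small. This contradiction proves the claim.

For each large integer $i$, apply Theorem~\ref{thm1} to such a subsample, with $\eta=1/i$ and $K=i$. The subsample depends only on $\bm{X}$, so the test is exact in the original model. By Theorem~\ref{thm3}, there are integers $n_i\uparrow\infty$ such that, for $n\geq n_i$ and $2/i\le\phi\le i$, this test exists and differs in mean by at most $1/i$ from the gradient test on the subsample. Let $\Psi_n$ be this test for $n_i\leq n<n_{i+1}$.

Only $o(n)$ observations are omitted. So, by (A1), the gradient statistics of the subsample and of the full sample differ by $o_p(1)$. This proves the convergence under $\mathcal{H}_0$. Contiguity extends it to Pitman alternatives. \qed

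\end{document}
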